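# A Sharp Limit on Skipping Nearest Neighbors in Deep Clustering with Symmetric InfoNCE

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the topological invariant constraint of Zhang et al. (2023). Its Euclidean version pairs each data point with its neighbors of ranks $K-w+1,\dots,K$, and we determine how small $w$ can be. Suppose that $n$ points form equally sized clusters on disjoint closed manifolds of dimension $d\ge2$, and that $\log n\ll K\le e^{o(\sqrt{\log n})}$. Then the positive pairs connect every cluster at the sharp threshold
$$w_*=\frac{d}{d^2-1}\cdot\frac{\log n}{\log(K/\log n)}.$$
The obstruction consists of $d+1$ tight clumps at the vertices of a regular simplex. If $w\sim\gamma w_*$ with $0<\gamma<1$, then with high probability every objective that sees only the distribution of the paired outputs has a maximizer, if it has one at all, that misclusters $n^{1-\gamma-o(1)}$ points. Here maximization is over all output assignments. Symmetric InfoNCE with an inner-product critic of scale at most $1/5$ matches this exponent, and it recovers the clusters exactly when $\gamma>1$.

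## 1 Introduction

### 1.1 Background

Contrastive clustering trains a model to give similar outputs on positive pairs. When no domain-specific augmentation is available, the pairs must come from the dataset itself. Zhang et al. (2023) build them from a K-NN (K-Nearest Neighbor) graph and maximize symmetric InfoNCE between the two outputs. Adding this constraint to an existing objective gives their method, MIST.

Their Euclidean process $\mathcal T_{\mathfrak e}$ has an unusual parameter $\beta$. It discards the nearest $\lfloor\beta K\rfloor$ of the $K$ neighbors and samples from the remaining $w=K-\lfloor\beta K\rfloor$. Their tuning selects $\beta=4/5$ on both text datasets.

### 1.2 Our Scenario

We work under a favorable form of the manifold assumption. The clusters are disjoint closed manifolds of dimension at least two, they contain equally many points, and their number is known. The objective is maximized exactly over all assignments of probability vectors to data points. Thus neither optimization nor model capacity is a source of error.

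### 1.3 Motivation and Goal

The theorems of Zhang et al. treat the distribution of positive pairs as given. They relate the objective to mutual information and to a supervised loss, but do not say when the pairs determine the clusters. For $\beta=0$, this is the classical question of K-NN connectivity. For $\beta$ close to one, the partners of a point lie in a thin shell of random radius, and two nearby points may have no partner in common.

Our goal is to find how far $\beta$ can be raised, and whether a better critic could move that limit.

### 1.4 Contributions

Under Assumptions 1 and 2 below, we prove the following.

1. We find the sharp connectivity threshold $w_*$ of the graph of positive pairs (Theorem 1). It depends on the manifolds and densities only through $d$, and it is $o(\log n)$.
2. Below the threshold, we prove a lower bound on the clustering error that holds for every objective determined by the law of the paired outputs (Theorem 2). In particular, it holds for every critic.
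3. We show that symmetric InfoNCE, with the critic selected by Zhang et al., attains this bound up to a factor $n^{o(1)}$ (Theorem 3).

Section 2 reviews related work, and Section 3 states the results. The proofs are in the Appendix.

## 2 Related Works

### 2.1 Connectivity of Neighborhood Graphs

For the planar K-NN graph, Balister et al. (2005, 2009) show that connectivity occurs at $K\sim c\log n$ for a constant $c\in[0.3043,0.5139]$. Walters (2012) lowers the upper bound to $0.4125$. Maier et al. (2009) use connectivity to identify clusters. These works keep all of the $K$ nearest neighbors. Jahnel and Tóbiás (2022) study absence of percolation in graphs of degree at most two, including graphs defined by prescribed neighbor ranks.

Two thinned models are closest to ours. Galhotra et al. (2018) join points whose distance lies between two fixed radii of order $(\log n/n)^{1/d}$. That graph has isolated vertices unless its mean degree is at least about $\log n$. Broutin et al. (2014) let each point choose partners at random within a large multiple of that radius, and find the threshold $\sqrt{2\log n/\log\log n}$.

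Our graph has no isolated vertices and no independent choices. We are not aware of an earlier connectivity threshold for a thin window of neighbor ranks.

### 2.2 Maximizers of InfoNCE

InfoNCE was introduced by van den Oord et al. (2018). HaoChen et al. (2021) and Wang et al. (2022) analyze contrastive learning through the graph of positive pairs, and the latter assume that each class is connected in it. Wang and Isola (2020) and Parulekar et al. (2023) show, for other output spaces, that optimal representations are aligned and uniform. Proposition 1 is an auxiliary statement of this kind.

## 3 The Threshold and its Theoretical Analysis

### 3.1 Notations

Let $\mathcal D\subset\mathbb R^D$ be a dataset of $n$ points with true labels $y^*:\mathcal D\to\{1,\dots,C\}$. A model is any map $g$ from $\mathcal D$ to the probability simplex $\Delta^{C-1}$. It predicts the index of its largest coordinate. We write $\operatorname{err}(g)$ for the number of wrong predictions under the best permutation of labels. All ties are broken by fixed rules.

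An event holds *w.o.p.* (with overwhelming probability) if it fails with probability $O(n^{-a})$ for every $a>0$.

### 3.2 Preliminary

**Definition 1 (Window graph).** The window $V(x)$ of $x\in\mathcal D$ is the set of its Euclidean neighbors of ranks $K-w+1,\dots,K$. The directed graph $G$ has an edge from $x$ to each point of $V(x)$. Components of $G$ are taken without regard to direction.

Let $X$ be uniform on $\mathcal D$, and let $T(X)$ be uniform on $V(X)$. This is the process $\mathcal T_{\mathfrak e}$. Put $Z=g(X)$ and $Z'=g(T(X))$. For a critic $q$, define
$$I_{\rm nce}=\mathbb E\,q(Z,Z')-\mathbb E_Z\log\mathbb E_{Z'}e^{q(Z,Z')},$$
where the second term uses the marginal laws. Exchanging $Z$ and $Z'$ gives $I'_{\rm nce}$. Symmetric InfoNCE is $(I_{\rm nce}+I'_{\rm nce})/2$.

**Assumption 1 (Data).** Fix $C\ge2$ disjoint, compact, connected, smooth submanifolds of $\mathbb R^D$ without boundary, all of dimension $d\ge2$. Each carries a fixed positive Lipschitz probability density. Each cluster consists of $n/C$ independent samples from one of these densities.

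**Assumption 2 (Parameters).** As $n\to\infty$, we have $K/\log n\to\infty$, $\log K=o(\sqrt{\log n})$, and
$$\frac{w}{w_*}\to\gamma\in(0,\infty),\qquad w_*=\frac{d}{d^2-1}\cdot\frac{\log n}{\log(K/\log n)}.$$

For example, $K$ may be $\lceil(\log n)^a\rceil$ for any $a>1$.

### 3.3 Simplex Obstruction

We first explain the constant informally. Scale lengths so that a unit ball contains about $K$ points, and put $\kappa=K/w$. A window is then a shell of thickness about $1/\kappa$.

Place $w/d$ points within $1/\kappa$ of each vertex of a regular simplex with unit edges. From one clump, the other $d$ clumps can fill the entire window. Each of the $(d+1)w/d$ points costs a factor of about $\kappa^{-(d-1)}$ in probability. Such configurations should therefore disappear when $(d-1/d)\,w\log\kappa$ exceeds $\log n$.

To prove this, we must also prevent edges from entering the clumps, and we must exclude every cheaper obstruction.

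**Theorem 1.** Under Assumptions 1 and 2, w.o.p. no edge of $G$ joins two clusters. Moreover, the following hold.

1. If $\gamma<1$, there is a directed graph $F_n$ on $(d+1)\lceil w/d\rceil$ vertices such that w.o.p. every cluster contains at least $n^{1-\gamma-o(1)}$ disjoint induced copies of $F_n$, with no edge entering or leaving any copy.
2. The number $N_{\rm out}$ of points outside the largest component of their own cluster satisfies $\mathbb EN_{\rm out}\le n^{1-\gamma+o(1)}$.

The proof is in Appendices A–C.

For fixed $K$, the graph grows with $w$. Hence, for $K$ in the stated range and fixed $\varepsilon\in(0,1)$, the probability that the components are exactly the clusters tends to one if $w\ge(1+\varepsilon)w_*$. It tends to zero if $w\le(1-\varepsilon)w_*$.

### 3.4 Theoretical Analysis

#### 3.4.1 Lower Bound for Every Critic

**Theorem 2.** Let Assumptions 1 and 2 hold with $\gamma<1$. Then w.o.p. there is a permutation $\pi$ of $\mathcal D$ such that, for every model $g$, the models $g$ and $g\circ\pi$ give the same law of $(Z,Z')$, and
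$$\max\{\operatorname{err}(g),\operatorname{err}(g\circ\pi)\}\ge n^{1-\gamma-o(1)}.$$
Consequently, every objective that depends only on this law and attains its maximum has a maximizer with at least this error.

The proof is in Appendix D.1. The theorem covers InfoNCE and symmetric InfoNCE with arbitrary critics, IIC (Ji et al., 2019), and their combinations with the two entropy terms of MIST. It concerns exact objective values, so neither a richer critic family nor a better estimate of the objective can avoid it.

#### 3.4.2 Symmetric InfoNCE Attains the Bound

Consider the critic
$$q(z,z')=\tau(z^\top z'-1),\qquad 0<\tau\le1/5. \tag{1}$$
Zhang et al. select this critic with $\tau=0.05$ on all ten of their datasets.

**Proposition 1.** For the critic (1) and any random vectors $Z,Z'\in\Delta^{C-1}$,
$$I_{\rm nce}\le\tau-\log\left(1+\frac{e^\tau-1}{C}\right).$$
Equality holds exactly when $Z=Z'$ almost surely and $Z$ is uniform on the one-hot vectors.

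**Theorem 3.** Let Assumptions 1 and 2 hold. Let $\operatorname{Err}_n$ be the largest error among the maximizers of symmetric InfoNCE with the critic (1).

1. If $\gamma<1$, then $\log\operatorname{Err}_n/\log n\to1-\gamma$ in probability.
2. If $\gamma>1$, then with probability at least $1-n^{1-\gamma+o(1)}$, every maximizer is the true one-hot labeling up to a permutation of labels.

The proofs are in Appendices D.2 and D.3.

#### 3.4.3 Fixed Skipping Fraction

**Corollary 1.** Let Assumption 1 hold, and fix $\gamma>0$ with $\gamma\ne1$. There is $\beta_0<1$ with the following property. For every fixed $\beta\in(\beta_0,1)$, take
$$K=\left\lceil\frac{\gamma d}{d^2-1}\cdot\frac{\log n}{(1-\beta)\log\frac1{1-\beta}}\right\rceil,\qquad w=K-\lfloor\beta K\rfloor.$$
The probability that the components of $G$ are the clusters tends to one if $\gamma>1$, and to zero if $\gamma<1$.

The proof is in Appendix D.4.

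**Remark 1.** The lower bound concerns exact recovery, since the misclustered fraction $n^{-\gamma+o(1)}$ still tends to zero. A restricted network class may exclude $g\circ\pi$. The virtual adversarial term of MIST may also distinguish $g$ from $g\circ\pi$, because it uses the coordinates of the data. Theorem 2 shows that below the threshold some such information beyond the positive pairs is necessary.

## Conclusion

For balanced clusters on closed manifolds of dimension at least two, and $\log n\ll K\le e^{o(\sqrt{\log n})}$, we determined how thin the neighbor window of the topological invariant constraint can be. In this setting no change of critic improves the threshold or the error exponent. The results are asymptotic. They do not cover curves, manifolds with boundary, larger $K$, or the geodesic process of Zhang et al.

# Appendix

## A Local Estimates

Throughout, $n$ is large, and $c,A$ are positive constants that may change from line to line. Put
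$$\kappa=K/w,\qquad\ell=\log\kappa,\qquad\Lambda=\min\{\ell,(w/\log K)^{1/3}\}.$$
Assumption 2 gives $\ell\sim\log(K/\log n)$, and hence
$$\kappa,\ \Lambda,\ \frac{w}{\log K}\to\infty,\qquad K=n^{o(1)},\qquad(d-1/d)\,w\ell\sim\gamma\log n. \tag{2}$$
An event with failure probability $e^{-cK}$ or $e^{-c\Lambda w\ell}$ therefore holds w.o.p.

We use the tail bound $\mathbb P(\operatorname{Poisson}(\lambda)\ge j)\le(e\lambda/j)^j$ for $j\ge\lambda$. We also use the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4). For a Poisson process $\Pi$ with finite diffuse mean measure $\nu$, and measurable $f\ge0$, it states that
$$\mathbb E\sum_{F\subset\Pi,\ |F|=j}f(F,\Pi\setminus F)=\frac1{j!}\int\mathbb Ef(\{x_1,\dots,x_j\},\Pi)\,\nu^{\otimes j}(dx). \tag{3}$$

### A.1 Reduction to a Poisson Process

Let $v_d$ be the volume of the unit ball. Let $o$ be a point of one of the manifolds, whose density is $f$. Define $r_o$ by $(n/C)f(o)v_dr_o^d=K$. The *patch* at $o$ is the ball $U=B(0,20)\subset\mathbb R^d$, mapped into the manifold by $x\mapsto\exp_o(r_ox)$.

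Since $r_o=n^{-1/d+o(1)}$, ambient distances divided by $r_o$ agree with Euclidean distances in $U$ up to $O(r_o)=o(1/K)$. In these units, data outside the patch are at distance at least $8$ from $B(0,10)$. These estimates are uniform in $o$.

Let $\nu$ be $K/v_d$ times Lebesgue measure on $U$, and let $\Pi$ be a Poisson process with mean measure $\nu$.

**Lemma 1.** A patch contains at most $K^2$ data points w.o.p. On configurations with at most $K^2$ points, its law has density $1+o(1)$ with respect to the law of $\Pi$, uniformly. The density estimate remains true conditionally on the contents of at most $n/K^5$ other disjoint patches, if each contains at most $K^2$ points.

*Proof.* The first claim is a binomial tail bound. After conditioning, $N=(1-O(K^{-3}))n/C$ independent points remain in the cluster. Their mean measure on the patch is $(1+O(K^{-3}))\nu$. If $p=O(K/n)$ is the probability that one of them falls in the patch, the density at a $j$-point configuration is
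$$\frac{N(N-1)\cdots(N-j+1)}{N^j}\,(1-p)^{N-j}e^{\nu(U)}\,(1+O(K^{-3}))^j.$$
This is $1+o(1)$ for $j\le K^2$. $\square$

### A.2 Regular Configurations

Write $N(S)$ for the number of points of a configuration in $S$. Call the configuration *$(t,b)$-regular* if
$$|N(S)-\nu(S)|\le\sqrt{t\,\nu(S)}+b$$
whenever $S$ is a ball in $U$ or a difference of two such balls, open or closed.

**Lemma 2.** Let $\Sigma\subset U$ be deterministic. If $t/\log K\to\infty$ and $b\ge t+\nu(\Sigma)$, then $\Pi\setminus\Sigma$ is $(t,b)$-regular with probability at least $1-e^{-ct}$.

*Proof.* Restrict centers and radii to a grid of mesh $1/K$, and intersect the resulting sets with $U$. This gives $K^{O(1)}$ sets. Every $S$ lies between two of them whose measures differ by $O(1)$. By Bernstein's inequality, the count in a grid set $S'$ differs from its mean by more than $(\sqrt{t\nu(S')}+t)/2$ with probability at most $2e^{-ct}$. That mean is within $\nu(\Sigma)$ of $\nu(S')$. A union bound finishes the proof. $\square$

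Put $k=K-\lfloor w/2\rfloor$. For any location $x$, let $\rho(x)$ be the smallest radius of a closed ball around $x$ that contains $k$ points. We write $\rho_\Gamma$ when the configuration $\Gamma$ needs to be named. The function $\rho$ is 1-Lipschitz, so
$$\phi_p(x)=|x-p|-\rho(x)$$
is 2-Lipschitz in $x$.

**Lemma 3.** Suppose the configuration is $(t,b)$-regular, with $\max\{t,w\}\le b=o(K)$. For a sufficiently large constant $A_1=A_1(d)$, put
$$\eta=A_1b/K,\qquad\omega=A_1\sqrt{t/K}+\eta.$$
For all $x,x'\in B(0,10)$:

- (a) $|\rho(x)-1|\le\omega$.
- (b) $N(B(x,\rho(x)-\eta))\le k-10b$ and $N(B(x,\rho(x)+\eta))\ge k+10b$.
- (c) $|\rho(x)-\rho(x')|\le|x-x'|/2+\eta$.

*Proof.* For (a), apply regularity to the balls of radii $1\pm\omega$. For (b), each shell of thickness $\eta$ adjacent to the sphere of radius $\rho(x)$ has measure at least $A_1b$. It therefore contains at least $10b$ points.

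Part (c) follows from (a) if $|x-x'|\ge4\omega$. Otherwise put $r=|x-x'|/2+\eta$, and take the closed balls $B=B(x,\rho(x))$ and $B'=B(x',\rho(x)+r)$. Both $B'\setminus B$ and $B\setminus B'$ have measure at most $AKr$, and the first measure exceeds the second by at least $Kr$. Since $Kr\ge A_1b$,
$$N(B')-N(B)\ge Kr-2\sqrt{AKrb}-2b\ge0.$$
Thus $\rho(x')\le\rho(x)+r$. Exchanging $x$ and $x'$ proves (c). $\square$

We record three consequences.

**Bands.** By (c), moving outward by $r$ along a ray from $p$ increases $\phi_p$ by at least $r/2-\eta$. For $a\ge\eta$, the set $\{|\phi_p|\le a\}$ therefore meets each ray in a set of diameter at most $6a$. For a set $\Omega$ of directions with spherical measure $|\Omega|$, polar coordinates give
$$\nu\left\{x\in B(p,2):|\phi_p(x)|\le a,\ \frac{x-p}{|x-p|}\in\Omega\right\}\le AKa|\Omega|. \tag{4}$$
Here $x$ may be restricted to any region on which (c) holds.

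**Zones.** A *zone of half-width $z$* is a set of unit vectors $\{e:|e^\top u-a|\le z\}$ with $|u|=1$. Its measure is at most $A\sqrt z$, since $d\ge2$. Suppose that $|x-p|$ and $|x-p'|$ are both $1+O(\omega)$ and differ by at most $a$. Expanding $|x-p'|^2$ gives
$$\frac{(x-p)^\top(p'-p)}{|x-p|\,|p'-p|}=\frac{|p'-p|}{2}+O\left(\omega+\frac a{|p'-p|}\right). \tag{5}$$
So the direction of $x-p$ lies in a zone whose half-width is this error term.

**Edge lengths.** Cover the manifolds by the unit balls of $O(n/K)$ patches. Apply Lemmas 1–3 with $\Sigma=\emptyset$ and $t=b=\Lambda w\ell$. W.o.p., every edge leaving a data point $x$ has ambient length $(1+o(1))r_x$. Hence no edge joins two clusters. Also, $r_x/r_o\to1$ when $x$ is within $O(r_o)$ of $o$. Thus, in any patch, no edge joins $B(0,1)$ to a point outside $B(0,10)$.

## B Proof of Theorem 1, Part 1

Let $a_0,\dots,a_d$ be the vertices of a regular simplex with unit edges, centered at the origin. Then $1/3\le|a_i|^2<1/2$, and $a_i^\top(a_i-a_j)=1/2$ for $i\ne j$. Put
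$$m=\lceil w/d\rceil,\qquad\delta=\kappa^{-1/2},\qquad\psi_i(x)=|x-a_i|-1.$$

Let $\Sigma$ be the set of $x$ for which either $|\psi_i(x)|\le4/\kappa$ for some $i$, or $|\psi_i(x)|\le\delta$ for at least two indices $i$. The spheres $\{\psi_i=0\}$ meet transversally, so
$$\nu(\Sigma)\le AK(1/\kappa+\delta^2)\le Aw.$$
Each $a_i$ lies on $d\ge2$ of these spheres, so $B(a_i,\delta)\subset\Sigma$.

Choose $t$ with $\log K+w/\kappa\ll t\ll w$, and put $b=\nu(\Sigma)+2w$. In Lemma 3 we then have $2/\kappa\le\eta\le A/\kappa$ and $\omega=o(\delta)$.

### B.1 The Background

Let $z_0>0$ be a small constant. Let $E$ be the set of configurations that avoid $\Sigma$ and satisfy the following conditions.

- (E1) $N(B(a_i,1))=K-w-m+1$ for every $i$.
- (E2) The configuration is $(t,b)$-regular.
- (E3) For every $i$ and every zone of half-width $z_0$, fewer than $w/(d+1)$ points $x\in B(a_i,2)$ have $|\phi_{a_i}(x)|\le100\eta$ and direction from $a_i$ in that zone.

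We claim that
$$\mathbb P(\Pi\setminus\Sigma\in E)\ge e^{-w}. \tag{6}$$

Each ball $B(a_i,1)$ has a private part of measure at least $cK$, lying outside $\Sigma$ and the other balls. With probability at least $1/2$, the counts in all the non-private parts are within $A\sqrt K$ of their means. Given these counts, (E1) prescribes each of the independent private counts, at a value within $A(\sqrt K+w)$ of its mean. By Stirling's formula, (E1) has probability at least
$$e^{-A(\log K+w^2/K)}=e^{-o(t)}.$$
By Lemma 2, (E2) fails with probability at most $e^{-ct}$.

For (E3), it suffices to consider a fixed finite family of zones $\Omega$ of half-width $2z_0$. Fix $i$ and $\Omega$, and put $j=\lceil w/(d+1)\rceil$. For a configuration $\Gamma$, let $L(\Gamma)$ be the set of $x\in B(a_i,2)$ with direction in $\Omega$ and $\big||x-a_i|-\rho_\Gamma(x)\big|\le101\eta$.

Suppose $\Gamma$ is regular and contains a set $F$ of $j$ points that violate (E3) within $\Omega$. By Lemma 3(b), deleting $F$ changes $\rho$ by at most $\eta$. Hence $F\subset L(\Gamma\setminus F)$, and (4) gives $\nu(L(\Gamma\setminus F))\le Aw\sqrt{z_0}$. By (3), the expected number of $j$-sets with these two properties is at most
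$$\frac{(Aw\sqrt{z_0})^j}{j!}\le e^{-j}$$
for small $z_0$. Both failure probabilities are negligible compared with $e^{-o(t)}$, which proves (6).

Finitely many zones cover all directions. So (E3) also implies that at most $Aw$ points $x\in B(a_i,2)$ satisfy $|\phi_{a_i}(x)|\le100\eta$.

### B.2 Moving the Points That Could Enter

For $\Gamma\in E$, let $O(\Gamma)$ be the set of its points $x\in B(0,10)$ with $|\phi_{a_i}(x)|\le2\eta$ for some $i$. These are the points whose windows could meet a clump at $a_i$. They lie in
$$\Upsilon=\{x\notin\Sigma:|\psi_i(x)|<\delta/2\text{ for some }i\}.$$
For $x\in\Upsilon$ the index $i$ is unique, and $|\psi_j(x)|>\delta$ for $j\ne i$.

Define $\Psi$ on $\Upsilon$ by moving $x$ along the ray from $a_i$, away from the sphere $\{\psi_i=0\}$, until $|x-a_i|^d$ has changed by $12d\eta$. The displacement lies between $11\eta$ and $13\eta$. The map preserves $\nu$. Because $\eta=o(\delta)$, it is injective, preserves the sign of every $\psi_j$, and keeps every $|\psi_j|$ above $4/\kappa$. Put
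$$\Gamma'=(\Gamma\setminus O(\Gamma))\cup\Psi(O(\Gamma)),\qquad E'=\{\Gamma':\Gamma\in E\}.$$

The functions $\rho$ and $\phi$ will continue to refer to $\Gamma$. By Lemma 3(c), a move changes the relevant $\phi_{a_i}$ by at least $11\eta/2-\eta>4\eta$. For the other indices, $|\phi_{a_j}|\ge\delta-13\eta-\omega$ after the move. Therefore
$$|\phi_{a_i}(x)|>2\eta\qquad\text{for all }i\text{ and all }x\in\Gamma'\cap B(0,10). \tag{7}$$

We bound the cost of this modification by counting preimages, as in the multi-valued map arguments of percolation theory. Since $|\rho_{\Gamma'}-\rho|\le13\eta$, every moved point ends in the set
$$\bigcup_i\left\{x\in B(a_i,2):\big||x-a_i|-\rho_{\Gamma'}(x)\big|\le41\eta\right\},$$
which depends only on $\Gamma'$. Each point of $\Gamma'$ in this set comes from a point of $\Gamma$ with $|\phi_{a_i}|\le80\eta$ for some $i$. There are at most $Aw$ such points. Since $\Gamma'$ and the set of moved points determine $\Gamma$, each member of $E'$ has at most $2^{Aw}$ preimages.

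Let $\Pi^\circ$ be the part of $\Pi$ outside the balls $B(a_i,1/\kappa)$. Both $\Upsilon$ and $\Psi(\Upsilon)$ avoid these balls. By (3),
$$\mathbb P(\Pi^\circ\in E)=\sum_{j\ge0}\frac1{j!}\int_{\Upsilon^j}\mathbb P\big(\Pi^\circ\cup F\in E,\ O(\Pi^\circ\cup F)=F\big)\,\nu^{\otimes j}(dF).$$
Substitute $F'=\Psi(F)$ and apply (3) in reverse. The right side becomes the expected number of preimages of $\Pi^\circ$, which is at most $2^{Aw}\mathbb P(\Pi^\circ\in E')$. By (6), the left side is at least $e^{-\nu(\Sigma)-w}$. Thus
$$\mathbb P(\Pi^\circ\in E')\ge e^{-Aw}. \tag{8}$$

### B.3 Inserting the Clumps

Put $\epsilon=1/(10(d+1)\kappa)$. Require each ball $B(a_i,1/\kappa)$ to contain exactly $m$ points. Of these, $m-1$ must lie in $B(a_i,\epsilon)$. The last, called the *marker*, must lie within $\epsilon$ of $(1+10(i+1)\epsilon)a_i$.

These requirements are independent of each other and of $\Pi^\circ$. Each has probability
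$$e^{-K\kappa^{-d}}\frac{(K\epsilon^d)^m}{(m-1)!}\ge e^{-Aw}\kappa^{-(d-1)m}.$$
By (2) and (8), they hold together with $\Pi^\circ\in E'$ with probability at least
$$e^{-Aw}\kappa^{-(d^2-1)m}=n^{-\gamma-o(1)}. \tag{9}$$

We now check the edges on this event. All comparisons have a margin of order $1/\kappa$, so they also hold for ambient distances.

**No edge leaves the clumps.** Let $x$ belong to clump $i$. Its $m-1$ companions and the $K-w-m+1$ background points of $B(a_i,1)$ are at distance below $1-3/\kappa$. The $dm\ge w$ points of the other clumps are at distances within $2/\kappa$ of $1$. All remaining points are farther than $1+3/\kappa$. Hence $V(x)$ consists of the nearest $w$ points of the other clumps.

**The induced graph is fixed.** Let $\iota(p)=j+1$ if $p$ is the marker of clump $j$, and let $\iota(p)=0$ otherwise. For $x$ and $p$ in different clumps,
$$\big||x-p|-1-5\epsilon(\iota(x)+\iota(p))\big|\le2\epsilon+O(\epsilon^2).$$
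So the $d$ markers are the farthest points of the other clumps, in the order of their indices. The window omits the last $dm-w<d$ of them. This defines $F_n$.

**No edge enters the clumps.** Let $x\in\Gamma'\cap B(0,10)$. Its distance from every $a_i$ is at least $\delta/2$. Suppose a moved point associated with $a_i$ crossed one of the two spheres of radii $\rho(x)\pm\eta$ around $x$. Its original position was at distance $1+O(\omega)$ from both $a_i$ and $x$. By (5), its direction from $a_i$ lies in a zone of half-width $O(\omega/\delta)=o(1)$, determined by $x$ and $i$. By (E3), there are fewer than $w$ such points in total.

The clumps add at most $2w$ points. By Lemma 3(b), the ball of radius $\rho(x)-\eta$ still contains fewer than $K-w$ points, and the ball of radius $\rho(x)+\eta$ still contains more than $K+1$. By (7), the distance from $x$ to any clump point differs from $\rho(x)$ by more than $2\eta-1/\kappa\ge3\eta/2$. Thus $V(x)$ contains no clump point. Edges from outside $B(0,10)$ were excluded w.o.p. in Appendix A.2.

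Finally, choose $\lfloor n/K^5\rfloor$ disjoint patches in each manifold and reveal them in turn. The configurations counted in (9) have $O(K)$ points. By Lemma 1, each patch succeeds with conditional probability at least $n^{-\gamma-o(1)}$, unless an earlier patch had more than $K^2$ points. Since $\gamma<1$, a Chernoff bound gives at least $n^{1-\gamma-o(1)}$ successes w.o.p. $\square$

## C Proof of Theorem 1, Part 2

In this appendix, take $\Sigma=\emptyset$ and $t=b=\Lambda w\ell$. Then $\eta\le A\ell^2/\kappa$ and $\omega\le A\ell/\sqrt\kappa$. Put
$$h=\frac1{1000d\kappa},\qquad s=\frac{\ell^{20}}\kappa,\qquad J=\lceil\Lambda^2\ell\rceil.$$
Note that $J=o(w)$ and $J=O(\ell^3)$.

### C.1 Local Connectivity

**Lemma 4.** Fix a patch and a ball $Q_1$ of radius $1/100$ centered in $B(0,4)$. W.o.p., one component of $G$ contains all data points of $Q_1$, except for a set covered by $J$ balls of radius $2s$.

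*Proof.* Define
$$u(x)=\{p\in\Pi:|\phi_p(x)|\le h\},\qquad u^+(x)=\{p\in\Pi:|\phi_p(x)|\le2h\}.$$
Call a location $x$ *crowded* if $|u^+(x)|>w/4$. If a data point $x$ is not crowded, every point of $u(x)$ has rank within $w/4+1$ of $k$. This holds for ambient distances too, since their error is $o(h)$. Hence $u(x)\subset V(x)$. We use only these edges. They are determined by the configuration in the patch, so Lemma 1 allows us to work with $\Pi$.

Translate coordinates so that $Q_1=B(e_1,1/100)$. Put $Q_2=B(e_2,1/100)$ and $Q_0=B(0,1/4)$. Let $\mu$ be the uniform probability measure on $Q_0$.

**Step 1: Conditioning.** Condition on $\Pi\setminus Q_0$ and on $N(Q_0)$. The points of $Q_0$ are then independent with law $\mu$. Every ball of radius at least $1/2$ centered in $Q_0$ contains $Q_0$. The conditioning therefore determines $\max\{\rho,1/2\}$ on $Q_0$.

By Lemmas 2 and 3, w.o.p. the conditioned data have the following properties: Lemma 3(a,c) hold on $Q_0$, $N(U)\le AK$, and $N(Q_i)\ge cK$ for $i=0,1,2$. In that case $u(x)$ and $u^+(x)$, for $x\in Q_0$, are subsets of $\Pi\setminus Q_0$ determined by the conditioning.

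W.o.p. there is also a set $P_{\rm ex}\subset\Pi\setminus Q_0$, determined by the conditioning, such that
$$|P_{\rm ex}|\le\Lambda w\ell,\qquad|u^+(x)\setminus P_{\rm ex}|\le w/10\quad(x\in Q_0). \tag{10}$$
To construct it, take a deterministic family of $\kappa^{O(1)}$ shells of half-thickness $3h$ and radius $1+o(1)$. Choose the family so that every shell of half-thickness $2h$, with center in $Q_0$ and radius within $\omega$ of $1$, lies in a member. Each member has measure at most $w/100$.

While some member contains more than $w/10$ points of $\Pi\setminus Q_0$ not yet in $P_{\rm ex}$, add $\lceil w/10\rceil$ of them to $P_{\rm ex}$. If this lasts $j=\lceil\Lambda\ell\rceil$ steps, a union of $j$ members contains at least $jw/10$ points. That has probability at most
$$\kappa^{Aj}(e/10)^{jw/10}\le e^{-c\Lambda w\ell}.$$
This proves (10). From now on, fix conditioned data with all these properties.

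**Step 2: Incidence estimates.** Put $W_p=\{x\in Q_0:p\in u^+(x)\}$. Equations (4) and (5) give
$$\mu(W_p)\le\frac{A\ell^2}\kappa,\qquad\mu(W_p\cap W_{p'})\le A\eta\sqrt{\omega+h/s}\le\frac A{\ell^8\kappa}\quad\text{if }|p-p'|\ge s. \tag{11}$$
By (10), a crowded location lies in $W_p$ for more than $3w/20$ points $p\in P_{\rm ex}$. Markov's inequality shows that crowded locations have measure $O(\ell^4/\kappa)=o(1)$.

We also have the lower bound
$$\mu\{x:p,p'\in u(x)\}\ge c/\kappa^2\qquad(p\in\Pi\cap Q_1,\ p'\in\Pi\cap Q_2). \tag{12}$$
To see this, fix the last $d-2$ coordinates of $x$, with norm at most $1/10$. Let $(x_1,x_2)$ range over $[-1/10,1/10]^2$. Since $\rho=1+o(1)$, the function $\phi_p$ is positive on the side $x_1=-1/10$ and negative on the opposite side. The same holds for $\phi_{p'}$ and $x_2$.

By the Poincaré–Miranda theorem, two continuous functions with these signs have a common zero in the square. Both functions are 2-Lipschitz, so both have absolute value at most $h$ on a disc of radius $h/2$ around that zero. This disc lies in $Q_0$. Integrating over the remaining coordinates proves (12).

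**Step 3: A large component.** Split the points of $Q_0$ into two independent samples, each of size at least $cK$. Put $P_i=(\Pi\cap Q_i)\setminus P_{\rm ex}$ for $i=1,2$. Then $|P_i|\ge cK$.

Start with the partition of $P_1\cup P_2$ into singletons, and reveal the first sample one point at a time. When the new point $x$ is not crowded, merge all classes that meet $u(x)$. Every class stays within a component of $G$. We track
$$\Phi=\sum_{p\in P_1\cup P_2}\log_2|\text{class of }p|\le AK\log K.$$

Suppose at least half of the pairs in $P_1\times P_2$ are separated, meaning that their two points lie in different classes. Let $f(x)$ count the separated pairs contained in $u(x)$, and set $f(x)=0$ if $x$ is crowded. By (10), every $u(x)$ contains at most $w^2$ pairs of $P_1\times P_2$. With (12), this gives
$$\int f\,d\mu\ge cK^2/\kappa^2-o(w^2)\ge cw^2,\qquad f\le w^2.$$
Thus the next point satisfies $f(x)\ge cw^2$ with probability at least $c$.

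Each pair counted by $f(x)$ has a member outside a chosen largest merged class. Such a member belongs to at most $w$ of these pairs, and its class at least doubles. Therefore $\Phi$ increases by at least $f(x)/w$.

An increase of $cw$ can occur only $O(K\log K/w)=o(K)$ times, while there are $cK$ trials. With probability $1-e^{-cK}$, more than half of the pairs are therefore eventually joined. Some class then contains a set $H\subset P_2$ with $|H|\ge cK$. Condition on the first sample and fix $H$.

**Step 4: Attaching the other points.** Let $S\subset\Pi\cap Q_1$ consist of $J$ points at mutual distances greater than $2s$. Call $p\in S$ *light* if $B(p,s)$ contains at most $w/20$ points of $P_{\rm ex}$. These balls are disjoint, so all but $20\Lambda\ell=o(J)$ points of $S$ are light.

For a light point $p$, let $W'_p\subset W_p$ be the set of uncrowded $x$ such that $u(x)$ contains $p$ and meets $H$. Before crowded locations are removed, (10) and (12) show that this set has measure at least
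$$\frac{c|H|}{\kappa^2w}\ge\frac c\kappa.$$
A crowded location lies in $W_{p'}$ for at least $w/10$ points $p'\in P_{\rm ex}\setminus B(p,s)$. By (11), the crowded part of $W_p$ has measure at most $A|P_{\rm ex}|/(w\ell^8\kappa)=o(1/\kappa)$. Hence $\mu(W'_p)\ge c/\kappa$. Bonferroni's inequality and (11) now give
$$\mu\Big(\bigcup_{p\text{ light}}W'_p\Big)\ge\frac{cJ}\kappa-\frac{AJ^2}{\ell^8\kappa}\ge\frac{cJ}\kappa.$$

The second sample misses this union with probability at most $e^{-cwJ}$. There are at most $(AK)^J$ choices of $S$, and $w\gg\log K$. So w.o.p. every such $S$ contains a point connected to $H$.

Among the points of $\Pi\cap Q_1$ not connected to $H$, take a maximal subset with mutual distances greater than $2s$. It has fewer than $J$ points, and the closed balls of radius $2s$ around them give the required cover. $\square$

### C.2 Cost of a Few Dense Balls

**Lemma 5.** Fix $A_2>0$. Uniformly in $j\ge w$, the probability that some union of at most $A_2J$ balls of radius $2s$ contains at least $j$ points of $\Pi$ is at most
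$$\exp\{-(d-1-o(1))j\ell\}.$$

*Proof.* Enlarge the balls to radius $3s$ and move their centers to a grid of mesh $s/d$. There are $e^{O(J\ell)}=e^{o(w\ell)}$ resulting unions. Each has measure at most $AJKs^d=w\kappa^{1-d}\ell^{O(1)}$. Apply the Poisson tail bound and a union bound. $\square$

### C.3 Completion of the Proof

Cover the manifolds by the open unit balls of $O(n/K)$ patches. In each patch, cover $B(0,4)$ by a bounded number of open balls of radius $1/200$ centered in it. Apply Lemma 4 to the concentric balls of radius $1/100$.

By Lemma 5 with $j=\Lambda w$, w.o.p. only $o(K)$ points are exceptional in each patch. If two of the smaller balls meet, the corresponding larger balls share at least $cK$ points, so their components coincide. Thus one component contains all data points of $B(0,4)$, apart from $o(K)$ points covered by $O(J)$ balls of radius $2s$.

The same overlap argument identifies the components of two patches whose unit balls meet. Since each manifold is connected, this gives one *main component* per cluster.

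Work on these events and on the edge-length event of Appendix A.2. Suppose a data point $x_0\in B(0,1)$ lies outside the main component. Let $S$ be the set of all such data points in $B(0,4)$. We claim that
$$|S|\ge(1+1/d)\,w. \tag{13}$$

Suppose otherwise. We use the greedy argument for the minimum-degree form of Turán's theorem. For $j=1,\dots,d+1$, choose
$$x_j\in V(x_0)\cap\dots\cap V(x_{j-1}).$$
All these windows lie in $B(0,3+o(1))$ and avoid the main component, so they are $w$-element subsets of $S$. Each choice is possible, because the intersection has size at least
$$|S|-(d+1)(|S|-w)=(d+1)w-d|S|>0.$$

The points $x_0,\dots,x_{d+1}$ have mutual distances $1+o(1)$. The $d+1$ vectors $x_j-x_0$ therefore have Gram matrix $\tfrac12(I+\mathbf1\mathbf1^\top)+o(1)$, which is nonsingular. This is impossible in $\mathbb R^d$, and (13) follows.

The set $S$ is covered by $O(J)$ balls of radius $2s$. By Lemmas 1 and 5 and by (2), the probability that such a union in a given patch contains $(1+1/d)w$ points is at most $n^{-\gamma+o(1)}$. There are $O(n/K)$ patches, and w.o.p. each contains $O(K)$ points. The failure of the w.o.p. events contributes less than any power of $n$ to the expectation. Hence $\mathbb EN_{\rm out}\le n^{1-\gamma+o(1)}$. $\square$

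## D Proofs for Section 3.4

### D.1 Proof of Theorem 2

By Theorem 1, choose equally many isolated copies of $F_n$ in clusters 1 and 2. Let them cover $R$ points in each, with $n^{1-\gamma-o(1)}\le R\le n/(2C)$. Let $\pi$ exchange these copies in pairs through isomorphisms and fix all other points. Then $\pi$ is an involutive automorphism of $G$. So $(\pi(X),\pi(T(X)))$ has the same law as $(X,T(X))$.

Hamming distance minimized over label permutations satisfies the triangle inequality. In this distance, $y^*$ and $y^*\circ\pi$ are $2R$ apart. Indeed, the identity permutation gives $2R$. Every other permutation moves at least two labels, and each moved label costs at least $n/C-R\ge R$.

The error of $g\circ\pi$ equals the distance from the predictions of $g$ to $y^*\circ\pi$. Therefore $\operatorname{err}(g)+\operatorname{err}(g\circ\pi)\ge2R$. $\square$

### D.2 Proof of Proposition 1

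Given $(Z,Z')$, draw independent one-hot vectors $Y,Y'$ with means $Z,Z'$. Let $W$ equal $Y$ or $Y'$ according to a fair coin. Put
$$\varepsilon=1-\mathbb EZ^\top Z'=\mathbb P(Y\ne Y'),\qquad v=\mathbb EW.$$
Since $|\mathbb EZ-\mathbb EZ'|\le\sqrt2\,\varepsilon$, we have
$$(\mathbb EZ)^\top\mathbb EZ'\ge|v|^2-\varepsilon^2/2. \tag{14}$$

Let tildes denote an independent copy of all the variables. For a $[0,1]$-valued function $f$ of both copies, put
$$\mathcal R(f)=\mathbb E\big[\log\tilde{\mathbb E}e^{\tau f}-\tau\tilde{\mathbb E}f\big].$$
Differentiating along a segment and using $|e^{\tau f}/\tilde{\mathbb E}e^{\tau f}-1|\le e^\tau-1$ gives
$$|\mathcal R(f)-\mathcal R(f')|\le\tau(e^\tau-1)\,\mathbb E\tilde{\mathbb E}|f-f'|.$$
Take $f=Z^\top\tilde Z'$ and $f'=W^\top\tilde W$. Since $\|Z-W\|_\infty=1-Z^\top W$, and likewise for $Z'$,
$$\mathbb E\tilde{\mathbb E}|f-f'|\le2-\mathbb E(Z+Z')^\top W=2-\tfrac12\mathbb E|Z+Z'|^2\le2\varepsilon.$$
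Together with (14), this yields
$$I_{\rm nce}\le\tau-\sum_{y=1}^Cv_y\log\big(1+(e^\tau-1)v_y\big)-\tau\varepsilon\left(1-\frac\varepsilon2-2(e^\tau-1)\right).$$

The last bracket is positive for $\tau\le1/5$. The summand is strictly convex in $v_y$, so the sum is minimized only at the uniform vector. This proves the bound and shows that equality requires $\varepsilon=0$ and uniform $v$. Finally, $\varepsilon=0$ means that $Z=Z'$ is one-hot almost surely. Direct substitution proves the converse. $\square$

### D.3 Proof of Theorem 3

Suppose no edge joins two clusters. Then the true one-hot labeling attains the bound of Proposition 1 for both $I_{\rm nce}$ and $I'_{\rm nce}$. The maximizers are therefore exactly the one-hot labelings that are constant on components and use each label $n/C$ times.

If $N_{\rm out}<n/(2C)$, the largest components of two different clusters together have more than $n/C$ points. They must receive different labels, so $\operatorname{Err}_n\le N_{\rm out}$. Otherwise, $\operatorname{Err}_n\le n\le2CN_{\rm out}$.

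Theorem 1 and Markov's inequality now give the upper bound in part 1. For $\gamma>1$ they give $\mathbb P(N_{\rm out}>0)\le n^{1-\gamma+o(1)}$, which proves part 2. Theorem 2 gives the lower bound in part 1. $\square$

### D.4 Proof of Corollary 1

Suppose the claim fails. Then there are $\beta_j\to1$ and $\delta_j>0$ such that, for $\beta=\beta_j$, the wrong outcome has probability at least $\delta_j$ for infinitely many $n$. Among these, choose increasing $n_j$ with
$$\log n_j\ge\max\{\delta_j^{-1},(1-\beta_j)^{-1}\}.$$

Along this sequence, $K/\log n\to\infty$ and $K=O(\log^2n)$. Also $w\sim(1-\beta_j)K$ and $\log(K/\log n)\sim\log\frac1{1-\beta_j}$. Thus Assumption 2 holds with the given $\gamma$. By Theorem 1, the wrong outcome has probability at most $n_j^{-c}$. This contradicts $\delta_j\ge1/\log n_j$. $\square$
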